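# Trading Outliers for Time: A Condition-Free Approximation Algorithm for the LTS Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The least trimmed squares (LTS) estimator fits a hyperplane to $n$ points in $\mathbb{R}^d$ by discarding $k$ of them and minimizing the sum of the remaining squared residuals. The guarantees known for fast LTS algorithms assume that the inliers are well conditioned. We show that no such assumption is needed if $s\ge 1$ further points may be discarded. For every set of rational points, our randomized algorithm finds, with high probability, a hyperplane whose cost with $k+s$ points discarded is at most the optimal cost with $k$ points discarded. Its running time is $(1+Ck/s)^d$ times a polynomial in the input length, where $C$ is a (very large) absolute constant.

Apart from $C$, this is the classical bound for inliers that lie exactly on a hyperplane. It is polynomial when $s\ge kd/\log n$, and it is $(O(1/\varepsilon))^d$ times a polynomial when $s=\varepsilon k$ with $\varepsilon\le1$. Under the affine degeneracy conjecture, the exponent $d$ cannot be replaced by $\alpha d$ for any $\alpha<1$. We also give a much simpler algorithm with a weaker bound and small constants.

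**Keywords:** Robust estimation, least trimmed squares estimator, approximation algorithms, random sampling, elemental fits

## 1 Introduction

Let $P$ be a set of $n$ points $(x_i,y_i)$, where $x_i\in\mathbb{Q}^d$ and $y_i\in\mathbb{Q}$. In regression with an intercept the last coordinate of every $x_i$ is 1, so that $P$ is a point set in $\mathbb{R}^d$, but we will not need this. Repeated points and other degeneracies are allowed. A *fit* is a vector $\beta\in\mathbb{R}^d$, and its residuals are $r_i(\beta)=y_i-\beta\cdot x_i$. For a trimming parameter $h\le n$, let $\Delta_\beta(P,h)$ be the sum of the $h$ smallest squared residuals, and let $\Delta(P,h)=\min_\beta\Delta_\beta(P,h)$. A minimizer is Rousseeuw's *least trimmed squares* (LTS) estimator [22]. Throughout, $k=n-h$ denotes the number of outliers.

Computing the estimator is NP-hard [5]. In fixed dimension, Mount *et al.* [17] solve the problem exactly in $O(n^{d+1})$ time and approximately in roughly $n^d/h$ time. A $(1+\varepsilon)$-approximation can also be found in time exponential in $k$ [12], and there are exact branch-and-bound methods for a penalized version [16]. In practice one uses Fast-LTS [23]. This heuristic interpolates random sets of $d$ points, called *elemental fits*, and improves them locally.

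In a second paper [18], Mount *et al.* ask when such sampling can be trusted, and whether a fast algorithm can guarantee the quality of its answer. They analyze elemental fits and obtain an approximation factor that depends on the condition numbers and leverage of the inliers. They also give a branch-and-bound algorithm that is accurate on termination, but leave its running time unbounded. Polynomial-time methods from high-dimensional robust statistics [13, 20] likewise require the inliers to be well spread.

Following [17, 18], we relax the number of points to be fitted. Given an integer *slack* $s$ with $1\le s<h$, we call a fit $\beta$ *$s$-optimal* if
$$\Delta_\beta(P,h-s)\;\le\;\Delta(P,h).$$
No error is allowed in the cost.

The noise-free case $\Delta(P,h)=0$ provides a benchmark. There, about $(1+k/s)^d$ random trials find an $s$-optimal fit. This is the idea behind information set decoding [21] and the algorithm of Berman and Karpinski [4]. Even this case is NP-hard when $s$ is a constant multiple of $k$ [2]. The benchmark relies on the fact that $d$ independent inliers determine the answer. With noise, the optimal fit depends on all of the inliers, and a few of very high leverage can dominate the others. Our main result is that neither effect costs more than a constant inside the bound.

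**Theorem 1** *There is an absolute constant $C$ and a randomized algorithm with the following property. Given any set $P$ of $n$ rational points and integers $1\le s<h\le n$, it returns an $s$-optimal fit with probability at least $1-2^{-n}$, in time*
$$\Big(1+\frac{Ck}{s}\Big)^{d}\cdot\langle P\rangle^{O(1)}.$$
*Here $\langle P\rangle$ is the bit length of $P$, and the exponent $O(1)$ is absolute.*

Three consequences hold for every point set, provided that the stated value of $s$ lies in $[1,h)$.

**Few extra outliers:** For $0<\varepsilon\le1$, the optimal cost is attained with $k+\lceil\varepsilon k\rceil$ outliers in time $(O(1/\varepsilon))^d\langle P\rangle^{O(1)}$.

**Many extra outliers:** For $s=\lceil gk\rceil$ the time is $e^{O(d/g)}\langle P\rangle^{O(1)}$. It is subexponential in $d$ when $g\to\infty$, and polynomial when $g\ge d/\log n$.

**Hybrid approximation:** An $(\varepsilon_r,\varepsilon_q)$-hybrid approximation [18] is a fit with $\Delta_\beta(P,h^-)/h^-\le(1+\varepsilon_r)\Delta(P,h)/h$, where $h^-=h-\lfloor n\varepsilon_q\rfloor$. The mean of the $j$ smallest squared residuals is nondecreasing in $j$. So Theorem 1 provides such a fit on taking $s=\lfloor\min(n\varepsilon_q,\;h\varepsilon_r/(1+\varepsilon_r))\rfloor$.

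We are not aware of an earlier bound of this form for noisy data. Tradeoffs between time and outliers are known for linear programming with violated constraints [1], but there the optimum is determined by $O(d)$ constraints.

Our algorithm guesses a random sample that contains no outlier, and uses it both to filter the data and to regularize a Huber regression. Each of these ingredients has a history. Spectral filtering comes from [10], its combination with Huber regression from [20], and the use of a small trusted sample from [6]. Those works assume a well-behaved distribution. We show instead that the sample itself supplies the required conditioning, for all but $O(k+s)$ points of an arbitrary set.

Section 2 treats the noise-free case and gives a simple algorithm based on a modified elemental fit. Section 3 presents the main algorithm, and Sections 4 and 5 analyze it. Section 6 shows that the exponent $d$ is conditionally optimal.

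## 2 Relaxed Elemental Fits

For an index set or multiset $A$, write
$$Q_A(\beta)=\sum_{i\in A}r_i(\beta)^2,\qquad \Gamma_A=\sum_{i\in A}x_ix_i^{\mathsf T},\qquad \|v\|_A^2=v^{\mathsf T}\Gamma_Av .$$
Let $z_+=\max(z,0)$, and let $\preceq$ be the positive semidefinite order. We assume that coins with rational bias are available. Fix an optimal fit $\beta^*$, its set $H$ of $h$ inliers, and its set $O$ of $k$ outliers. Let $\Delta^*=Q_H(\beta^*)=\Delta(P,h)$. To prove that $\beta$ is $s$-optimal, it suffices to exhibit a set $A$ of at least $h-s$ points with $Q_A(\beta)\le\Delta^*$.

We begin with the benchmark.

**Lemma 1** *If $\Delta^*=0$, a polynomial-time trial finds an $s$-optimal fit with probability at least $(1+k/s)^{-d}$.*

**Proof**: Maintain a flat $L$, initially $\mathbb{R}^d$, and let $\beta$ be its shortest vector. If at most $k+s$ residuals of $\beta$ are nonzero, return $\beta$. Otherwise pick a random point $i$ with nonzero residual and add the equation $r_i=0$ to $L$. Give up if $L$ becomes empty. Each pick is an inlier with probability at least $s/(k+s)$. As long as the picks are inliers, $L$ contains $\beta^*$ and its dimension drops, so at most $d$ picks are needed. □

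From now on we assume $\Delta^*>0$. The final algorithm runs the trials of Lemma 1 as well and returns the best fit found.

Our analysis pays for its errors with the largest inlier residuals, which the slack lets us discard. For an integer $a\le h$ to be specified, let $Y^*$ be the $a$ inliers with the largest squared residuals at $\beta^*$, and let $T^*=Q_{Y^*}(\beta^*)$. Then
$$\Delta^*/h\le T^*/a\le\Delta^*,\qquad r_i(\beta^*)^2\le T^*/a\quad\text{for } i\in H\setminus Y^*. \tag{1}$$
Since $\Delta^*$ is the least squares cost of a subset of $P$, it lies between $2^{-\langle P\rangle^{O(1)}}$ and $2^{\langle P\rangle^{O(1)}}$. So $T^*/a$ can be guessed to within any constant factor in polynomially many tries.

An elemental fit must pass through its sample points. We will only ask it to pass near them, with a random tolerance. Let $N=1000n$. Given a nonempty index set $B$ and a scale $\Lambda>0$, a *random slab* is the set $\{\beta:|r_i(\beta)|\le\omega\}$, where $i$ is uniform in $B$ and, independently, $\omega=l\Lambda/N$ with probability $(2l-1)/N^2$ for $l=1,\dots,N$. A *relaxed elemental fit* is the shortest vector in the intersection of $d$ independent random slabs with $B=\{1,\dots,n\}$. If the intersection is empty, we take the zero vector.

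**Theorem 2** *Let $s$ be even, let $a=s/2$, and suppose that $\Delta^*>0$ and $2T^*/a\le\Lambda^2\le2.01\,T^*/a$. Then a relaxed elemental fit is $s$-optimal with probability at least*
$$\frac1{d+1}\Big(\frac{s}{11n}\Big)^d .$$

The proof uses two lemmas that we will need again. Call a slab *valid* if $i\in H\setminus Y^*$ and the slab contains $\beta^*$. Let $V(\beta)$ be the probability that a random slab is valid and does not contain $\beta$.

**Lemma 2** *Suppose that $\Lambda^2\ge2T^*/a$, and let $A=B\cap(H\setminus Y^*)$. For any fit $\beta$, put $b=|B|\,V(\beta)+1/500$. There is a set $A'\subseteq A$ with $|A\setminus A'|\le2b$ and $Q_{A'}(\beta)\le Q_A(\beta^*)+b\Lambda^2$.*

**Proof**: For $0\le z\le\Lambda$, the probability that $\omega<z$ lies between $z^2/\Lambda^2-2/N$ and $z^2/\Lambda^2$. A slab at $i\in A$ is valid and excludes $\beta$ exactly when $|r_i(\beta^*)|\le\omega<|r_i(\beta)|$. Summing over $A$ gives
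$$\sum_{i\in A}\big(\min(r_i(\beta)^2,\Lambda^2)-r_i(\beta^*)^2\big)_+\le b\Lambda^2 .$$
Let $A'$ consist of the points of $A$ with $|r_i(\beta)|\le\Lambda$. The cost bound follows. By (1), every other point of $A$ contributes at least $\Lambda^2/2$ to the sum. □

The second lemma is the standard sampling lemma for convex programs [7, 11].

**Lemma 3** *Let $\Phi$ be a convex function on $\mathbb{R}^d$ that attains its minimum on every nonempty polyhedron. Let $K_0$ be a polyhedron, and let $K_1,K_2,\dots$ be i.i.d. random polyhedra that all contain a fixed point of $K_0$. Let $\beta_J$ be the shortest minimizer of $\Phi$ over $K_0\cap\dots\cap K_J$. Then $K_0$ and at most $d$ of $K_1,\dots,K_J$ already yield $\beta_J$, and $\Pr[\beta_J\notin K_{J+1}]\le d/(J+1)$.*

**Proof**: The points of $K_0$ that precede $\beta_J$ in the lexicographic order of $(\Phi(\beta),\|\beta\|)$ form a convex set. This set misses $K_1\cap\dots\cap K_J$, which is nonempty. By Helly's theorem it misses the intersection of at most $d$ of these polyhedra, proving the first claim. Hence, among $J+1$ polyhedra, there are at most $d$ whose omission changes the solution. If $\beta_J\notin K_{J+1}$, then $K_{J+1}$ is one of them. The second claim follows by symmetry. □

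**Proof of Theorem 2**: Let $\varepsilon=0.495\,a/n$. If $V(\beta)\le\varepsilon$, then Lemma 2 holds with $b\le a/2.01$. It gives at least $h-2a$ points of total cost at most $(\Delta^*-T^*)+T^*$, so $\beta$ is $s$-optimal.

Let $\pi$ be the probability that a slab is valid. If $\pi\le\varepsilon$, then every fit has $V\le\varepsilon$. Otherwise put $\varepsilon'=\varepsilon/\pi$, and draw $J=\lceil(d+1)/\varepsilon'\rceil-1\ge d$ slabs conditioned on being valid. Apply Lemma 3 with $\Phi=0$. By Markov's inequality, the shortest vector in their intersection has $V\le\varepsilon$ with probability at least $1/(d+1)$.

That vector is the relaxed elemental fit of one of the $d$-subsets of the slabs. There are $\binom Jd\le(e/\varepsilon')^d$ such subsets. So $d$ valid slabs succeed with probability at least $(\varepsilon'/e)^d/(d+1)$. Multiplying by $\pi^d$ and using $e/0.495<5.5$ completes the proof. □

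Theorem 2 is essentially the case $k=\Omega(n)$ of Theorem 1. The difficulty is to replace $n$ by $k$, and to drive the base of the exponential to 1 when $s\gg k$.

## 3 The Approximation Algorithm

The algorithm runs in independent *rounds*. Each round splits the points into a large *regular* set $F$ and a small *irregular* set $B$. The regular points are handled by convex optimization. The irregular points are discarded if the slack is large, and are handled by random slabs if it is not.

**Parameters.** We use the constants
$$c_0=14000,\quad c_1=10^{10},\quad \delta=10^{-15},\quad \theta=2^{-12},\quad \lambda=1/200,$$
which we have not tried to optimize. Replace each point by $2^{13}c_1d$ copies, and multiply $h$, $k$ and $s$ by the same factor. This changes neither $k/s$ nor the set of $s$-optimal fits. Then $a=s/c_1$ is an integer with $a\ge2^{13}d$. Put
$$m=\max(a,k),\qquad p=d/m\le1/2 .$$

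**The sample.** Draw two independent subsets $S'$ and $S''$ of the points, each containing every point independently with probability $p$. Let $S$ be their multiset union, and define
$$M=\Gamma_S/p,\qquad \|v\|_M^2=v^{\mathsf T}Mv .$$
The matrix $M$ may be singular. The round is *clean* if $S$ contains no outlier. This has probability $(1-p)^{2k}\ge e^{-4dk/m}$.

**The filter.** Start with all points in $F$. While $\Gamma_F\not\preceq32M$, find a rational vector $v$ with $\|v\|_F^2>32\|v\|_M^2$ by Gaussian elimination. Then remove one point $i$ of $F$, chosen with probability proportional to $(x_i\cdot v)^2$. Let $B$ be the set of removed points. On termination,
$$\|v\|_F^2\le32\,\|v\|_M^2\quad\text{for all }v. \tag{7}$$

**The convex objective.** For scales $0<t\le u$, define
$$\Pi(\beta)=\frac\lambda p\sum_{i\in S}(|r_i(\beta)|-t)_+^2,\qquad \Psi(\beta)=\sum_{i\in F}\rho(r_i(\beta))+\Pi(\beta).$$
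Here $\rho$ is the Huber function, equal to $r^2$ for $|r|\le2u$ and to $4u|r|-4u^2$ otherwise. The Huber function limits the pull of the outliers in $F$. The penalty $\Pi$ keeps the fit close to the sampled points.

We have $\rho(r)=\min_z((r-z)^2+4u|z|)$ and $(|r|-t)_+^2=\min_{|z|\le t}(r-z)^2$. So minimizing $\Psi$ over a rational flat is a convex quadratic program, and can be done exactly in polynomial time [14].

**The grid.** Factor $M$ by symmetric Gaussian elimination and round the scale factors to powers of two. This gives at most $d$ independent rational linear forms $z_j$ with
$$\sum_jz_j(v)^2\le\|v\|_M^2\le4\sum_jz_j(v)^2 .$$
Let $\gamma$ be the largest power of two with $4d\gamma^2\le\theta au^2$. The *grid centered at* $\widehat\beta$ consists of the hyperplanes $z_j(\beta-\widehat\beta)=\gamma l$, where the integer $l$ is the hyperplane's *label*. Two points of the same closed grid cell have squared $M$-distance at most $\theta au^2$.

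**A complete round.** Let $J=\lceil1600\,dm/(\theta a)\rceil$.

(1) Draw $S$, and compute $F$ and $B$.

(2) For each power of two $t$ in a range $[2^{-\langle P\rangle^{O(1)}},2^{\langle P\rangle^{O(1)}}]$, draw two independent lists $X_1$ and $X_2$ of $J$ random slabs each, for the set $B$ and the scale $\Lambda=2t$. (The lists are empty if $B$ is.) Then, for each power of two $u\ge t$ in the same range, do the following.

 (a) [Large slack:] If $k\le\delta a$, report a minimizer of $\Psi$ over $\mathbb{R}^d$.

 (b) [Small slack:] Otherwise, for each set of $j_1\le d$ bounding hyperplanes of slabs in $X_1$ whose intersection $L$ is nonempty:

  (i) Compute a minimizer $\widehat\beta$ of $\Psi$ over $L$.

  (ii) Consider every choice of $j_2$ bounding hyperplanes of slabs in $X_2$ and $j_3$ hyperplanes of the grid centered at $\widehat\beta$, where $j_1+j_2+j_3\le d$. The grid hyperplanes must use distinct forms $z_j$, and the absolute values of their labels must sum to at most $J$.

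  (iii) Intersect $L$ with the chosen hyperplanes. If the result is nonempty, report its shortest vector.

The algorithm returns the reported fit that minimizes $\Delta_\beta(P,h-s)$. Its correctness rests on the following lemma.

**Lemma 4** *A clean round reports an $s$-optimal fit with probability at least $1/4$.*

Theorem 1 follows from this lemma, since $O(n\,e^{4dk/m})$ rounds then suffice.

If $k\le\delta a$, then $m=a$ and each round takes polynomial time. As $4k/a\le1$, we have $e^{4dk/a}\le(1+8c_1k/s)^d$.

If $k>\delta a$, then $e^{4dk/m}\le e^{4d}$. The grid hyperplanes can be chosen in at most $4^d\binom{J+d}{j_3}$ ways. So for each pair $(t,u)$, the number of reported fits is at most
$$4^d\sum_{j_1+j_2+j_3\le d}\binom{2J}{j_1}\binom{2J}{j_2}\binom{J+d}{j_3}=4^d\sum_{j\le d}\binom{5J+d}{j}\le\Big(\frac{4e(5J+d)}{d}\Big)^d .$$
This is $(O(m/a))^d$, and $m/a\le k/(\delta a)=O(k/s)$. Both cases give the stated running time.

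The next two sections prove Lemma 4. We condition on the round being clean, so that $S'$ and $S''$ are independent samples of $H$ at rate $p$.

## 4 Conditioning from a Clean Sample

A uniform sample need not approximate the matrix $\Gamma_H$, because it can miss points of high leverage. Our first lemma says that it dominates $\Gamma_H$ once $O(m)$ points are set aside. It is essential that no logarithmic factor is lost. The proof combines the leverage bound of Cohen *et al.* [8] with the randomized form [9] of the barrier argument of [3].

**Lemma 5** *Let $U$ be a sample of $H$ at rate $p$. There is a set $D(U)\subseteq H$ such that*
$$\Gamma_{H\setminus D(U)}\preceq\frac{16}{p}\,\Gamma_U\qquad\text{and}\qquad \mathbb{E}\,|D(U)|\le4m .$$

**Proof**: Let $D(U)$ be a smallest set satisfying the first condition. It suffices to construct such a set $D$, possibly using more randomness, with $\mathbb{E}|D|\le4d/p$. Put $\alpha=p/2$. We may couple $U$ with two independent samples $U_1,U_2\subseteq U$ at rate $\alpha$.

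Let $\ell_i=\sup_v(x_i\cdot v)^2/\|v\|_{U_1}^2\in[0,\infty]$, with $0/0=0$. Define $\ell_i'\ge\ell_i$ in the same way from $U_1\setminus\{i\}$. If $i\in U_1$, its leverage score in $U_1$ is $\ell_i'/(1+\ell_i')$, read as 1 when $\ell'_i=\infty$. Leverage scores sum to at most $d$, and $\ell_i'$ is independent of the event $i\in U_1$. Therefore
$$\mathbb{E}\sum_{i\in H}\min(1,\ell_i)\le2\sum_{i\in H}\mathbb{E}\frac{\ell_i'}{1+\ell_i'}\le\frac{2d}{\alpha}=\frac{4d}p .$$

Now fix $U_1$, and work in the range of $\Gamma_{U_1}$. Start with $W=\Gamma_{U_1}$, and process the points of $H$ in a fixed order. If $x_i$ is outside the range, or if $\sigma=x_i^{\mathsf T}W^{-1}x_i$ exceeds 1, put $i$ in $D$. Otherwise add $\eta\,x_ix_i^{\mathsf T}$ to $W$, where $\eta=1-\alpha/4$ if $i\in U_2$ and $\eta=-\alpha/4$ if not. Since $\alpha\sigma/4<1$, the matrix $W$ stays positive definite.

By the Sherman–Morrison formula, the update subtracts $\frac{\eta}{1+\eta\sigma}W^{-1}x_ix_i^{\mathsf T}W^{-1}$ from $W^{-1}$. Given the past,
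$$\mathbb{E}\frac{\eta}{1+\eta\sigma}=\frac{\alpha(1-\alpha/4)}{1+(1-\alpha/4)\sigma}-\frac{(1-\alpha)\alpha/4}{1-\alpha\sigma/4}\ge\frac{7\alpha}{16}-\frac\alpha4>0 .$$
Hence $\mathbb{E}\,W^{-1}\preceq\Gamma_{U_1}^{-1}$ at every step. By Markov's inequality, $i$ enters $D$ with probability at most $\min(1,\ell_i)$, which gives the bound on $\mathbb{E}|D|$. Finally, $W\succeq0$ at the end, so $(\alpha/4)\Gamma_{H\setminus D}\preceq\Gamma_{U_1}+\Gamma_{U_2}\preceq2\Gamma_U$. □

We also need a bound in the other direction. It says that a vector cannot be long in the sample norm unless this is visible either on many inliers or in the tail of the sample.

**Lemma 6** *Fix $\tau>0$. With probability at least $0.9$, every $v\in\mathbb{R}^d$ satisfies*
$$\|v\|_M^2\le8\sum_{i\in H}\min\big((x_i\cdot v)^2,\tau^2\big)+\frac4p\sum_{i\in S}(|x_i\cdot v|-\tau)_+^2+11000\,m\tau^2 .$$

**Proof**: Let $\varphi(z)=\min(z^2,\tau^2)$, which is $2\tau$-Lipschitz. Condition on $S''$, and let $A=H\setminus D(S'')$. Let $\xi_i$ be the indicator of $i\in S'$, and define
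$$Z=\sup_v\Big[\frac1p\sum_{i\in A}(\xi_i-p)\,\varphi(x_i\cdot v)-\frac1{64}\|v\|_A^2\Big]\ \ge0 .$$
By Jensen's inequality, replacing $\xi_i-p$ by $\xi_i-\xi_i'$, for independent copies $\xi'_i$, can only increase $\mathbb{E}Z$. The difference $\xi_i-\xi'_i$ is distributed as $\sigma_i|\xi_i-\xi_i'|$, where the $\sigma_i$ are independent random signs.

We use the contraction principle in the following form [15]. For any function $f$, if $|g_i(v)-g_i(v')|\le|\tilde g_i(v)-\tilde g_i(v')|$ for all $i,v,v'$, then
$$\mathbb{E}\sup_v\Big[f(v)+\sum_i\sigma_ig_i(v)\Big]\le\mathbb{E}\sup_v\Big[f(v)+\sum_i\sigma_i\tilde g_i(v)\Big].$$
This lets us replace $\varphi(x_i\cdot v)$ by $2\tau\,x_i\cdot v$. With $\zeta=(2\tau/p)\sum_{i\in A}\sigma_i|\xi_i-\xi_i'|x_i$, and with $\Gamma_A^+$ denoting the pseudoinverse,
$$\mathbb{E}Z\le\mathbb{E}\sup_v\Big[\zeta\cdot v-\frac{\|v\|_A^2}{64}\Big]=16\,\mathbb{E}\,\zeta^{\mathsf T}\Gamma_A^+\zeta\le16\cdot\frac{4\tau^2}{p^2}\cdot2pd=128\,m\tau^2 .$$

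The points of $D(S'')$ contribute at most $\tau^2|S'\cap D(S'')|/p$ to $\frac1p\sum_{S'}\varphi$, and this has mean at most $4m\tau^2$. Also $\|v\|_A^2\le16\|v\|_{S''}^2/p$. Thus, for all $v$,
$$\frac1p\sum_{i\in S'}\varphi(x_i\cdot v)\le\sum_{i\in H}\varphi(x_i\cdot v)+\frac{\|v\|_{S''}^2}{4p}+Z',$$
where $Z'\ge0$ does not depend on $v$ and $\mathbb{E}Z'\le132\,m\tau^2$.

Add the same inequality with $S'$ and $S''$ exchanged. By Markov's inequality, with probability at least $0.9$, for all $v$,
$$\frac1p\sum_{i\in S}\varphi(x_i\cdot v)\le2\sum_{i\in H}\varphi(x_i\cdot v)+\frac14\|v\|_M^2+2640\,m\tau^2 .$$
To finish, sum the inequality $z^2\le2\varphi(z)+2(|z|-\tau)_+^2$ over $S$ and rearrange. □

From now on, $t$ is the smallest power of two with $t^2\ge T^*/a$. It does not depend on the random choices, and $t^2<4T^*/a$.

**Lemma 7** *With probability at least $0.7$, we have $|B|\le100m$ and $\Pi(\beta^*)\le T^*/10$, and the conclusion of Lemma 6 holds with $\tau=2t$.*

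**Proof**: By Lemma 5, $\Gamma_{H\setminus D(S')}\preceq16M$. So each step of the filter removes a point of $O\cup D(S')$ with probability more than $1/2$. Hence $\mathbb{E}|B|\le2(k+4m)\le10m$.

By (1), only points of $Y^*$ contribute to $\Pi(\beta^*)$. Hence $\mathbb{E}\,\Pi(\beta^*)\le2\lambda T^*=T^*/100$. Markov's inequality and Lemma 6 now show that each of the three claims fails with probability at most $0.1$. □

## 5 Accuracy of the Reported Fits

Assume the conclusions of Lemma 7. Let
$$G=H\cap F,\qquad A=B\cap(H\setminus Y^*),\qquad \Phi=Q_G+\Pi .$$
The algorithm does not know $\Phi$, but we use it to define a reference fit. Let $\beta^\circ$ minimize $\Phi$ over a polyhedron that contains $\beta^*$. We specify the polyhedron below.

Let $Y^\circ$ be the $a$ points of $G$ with the largest squared residuals at $\beta^\circ$, or all of $G$ if $|G|<a$. Put $T^\circ=Q_{Y^\circ}(\beta^\circ)$. Let $u$ be the smallest power of two with $u\ge t$ and $u^2\ge T^\circ/a$. Then
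$$|r_i(\beta^\circ)|\le u\ \text{ for }i\in G\setminus Y^\circ,\qquad au^2\le4\max(T^*,T^\circ). \tag{8}$$
Since $T^\circ\le\Phi(\beta^*)\le1.1\Delta^*$, the pair $(t,u)$ is among those that the algorithm tries.

The first lemma measures the error that we can afford.

**Lemma 8** $\ \Phi(\beta^\circ)-T^\circ/2+Q_A(\beta^*)\le\Delta^*-au^2/40$.

**Proof**: The function $\Phi(\beta)-\|\beta\|_G^2$ is convex, and $\beta^\circ$ minimizes $\Phi$ over a convex set containing $\beta^*$. Hence $\Phi(\beta^\circ)\le\Phi(\beta^*)-\|\beta^*-\beta^\circ\|_G^2$.

Apply the inequality $(z-z')^2+z'^2/4\ge z^2/5$ to the residuals of $\beta^*$ and $\beta^\circ$ on $Y^*\cap G$. This set has at most $a$ points, so
$$\|\beta^*-\beta^\circ\|_G^2+T^\circ/4\ge Q_{Y^*\cap G}(\beta^*)/5 .$$
The set $H$ is the disjoint union of $G$, $A$ and $Y^*\cap B$. Therefore
$$\Phi(\beta^\circ)-T^\circ/4+Q_A(\beta^*)\le\Delta^*+\Pi(\beta^*)-T^*/5\le\Delta^*-T^*/10 .$$
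Subtract a further $T^\circ/4$ and use (8). □

The second lemma shows that the computable objective $\Psi$ locates $\beta^\circ$.

**Lemma 9** *Let $L$ be a flat such that $\beta^\circ$ minimizes $\Phi$ over $L$, and let $\widehat\beta$ minimize $\Psi$ over $L$. Then $\|\widehat\beta-\beta^\circ\|_M\le c_0u\sqrt m$.*

**Proof**: Write $v=\widehat\beta-\beta^\circ$. Let $\hat r_i$ and $r_i^\circ$ be the residuals of the two fits, and let $e_i=\hat r_i-r_i^\circ=-x_i\cdot v$. Let $w(r)$ be $r$ clipped to $[-2u,2u]$, and let $g(r)=\operatorname{sign}(r)(|r|-t)_+$. The derivatives of $\Phi$ at $\beta^\circ$ and of $\Psi$ at $\widehat\beta$ vanish in the direction $v$:
$$\sum_{G}r_i^\circ e_i+\frac\lambda p\sum_Sg(r_i^\circ)e_i=0,\qquad \sum_Fw(\hat r_i)e_i+\frac\lambda p\sum_Sg(\hat r_i)e_i=0 . \tag{9}$$
Define
$$E=\sum_G\big(w(\hat r_i)-w(r_i^\circ)\big)e_i+\frac\lambda p\sum_S\big(g(\hat r_i)-g(r_i^\circ)\big)e_i .$$
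Subtracting the two equations of (9) gives
$$E=\sum_G\big(r_i^\circ-w(r_i^\circ)\big)e_i-\sum_{F\setminus G}w(\hat r_i)e_i .$$
By (8), only $Y^\circ$ contributes to the first sum. The second sum runs over at most $k$ outliers. By the Cauchy–Schwarz inequality and (7),
$$E\le\big(\sqrt{T^\circ}+2u\sqrt k\big)\|v\|_F\le17u\sqrt m\,\|v\|_M .$$

We now bound $E$ from below. Since $w$ and $g$ are nondecreasing, every term in its definition is nonnegative. The term of a point in $G\setminus Y^\circ$ is at least $\min(e_i^2,u^2)$, because $|r_i^\circ|\le u$. The term of a point in $S$ is at least $(\lambda/p)(|e_i|-2t)_+^2$, because $|g(r)-r|\le t$. At most $101m$ inliers lie outside $G\setminus Y^\circ$. So Lemma 6 with $\tau=2t\le2u$ gives
$$\|v\|_M^2\le800E+48000\,mu^2 .$$
Thus $x=\|v\|_M/(u\sqrt m)$ satisfies $x^2\le13600x+48000$, and so $x\le c_0$. □

We can now prove Lemma 4 in each of the two cases.

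**Large slack.** Here $k\le\delta a$ and $m=a$. Let $\beta^\circ$ minimize $\Phi$ over $\mathbb{R}^d$, and let $\widehat\beta$ be the fit reported in step (2a). We keep the notation of Lemma 9, with $L=\mathbb{R}^d$, and write $\hat w_i=w(\hat r_i)$.

The second equation of (9) gives
$$2\sum_G\hat w_ie_i+\frac{2\lambda}p\sum_Sg(\hat r_i)e_i\le4u\sqrt k\,\|v\|_F\le4\sqrt{32}\,c_0\sqrt\delta\;au^2\le\frac{au^2}{40}.$$
By convexity of $\Pi$, the second term on the left is at least $\Pi(\widehat\beta)-\Pi(\beta^\circ)\ge-\Pi(\beta^\circ)$. Since $\hat w_i\hat r_i\ge\hat w_i^2$, we also have
$$2\hat w_ie_i\ge\hat w_i^2+(\hat w_i-r_i^\circ)^2-(r_i^\circ)^2 .$$
Combining these,
$$\sum_G\big[\hat w_i^2+(\hat w_i-r_i^\circ)^2\big]\le\Phi(\beta^\circ)+\frac{au^2}{40}.$$
Each term on the left is at least $(r_i^\circ)^2/2$, so the terms of $Y^\circ$ sum to at least $T^\circ/2$. By Lemma 8,
$$\sum_{G\setminus Y^\circ}\hat w_i^2\le\Phi(\beta^\circ)-\frac{T^\circ}2+\frac{au^2}{40}\le\Delta^* .$$

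It remains to undo the clipping. If $i\in G\setminus Y^\circ$ and $\hat w_i\ne\hat r_i$, then $|e_i|>u$. There are at most $\|v\|_F^2/u^2\le32c_0^2a$ such points. Discard them, together with $Y^\circ$ and $B$. This removes at most $(101+32c_0^2)a\le s$ inliers, and the remaining inliers have total cost at most $\Delta^*$. So $\widehat\beta$ is $s$-optimal.

**Small slack.** Here $k>\delta a$. Validity and the function $V$ refer to random slabs for the set $B$ and the scale $\Lambda=2t$. If $B$ is empty, put $V=0$.

Let $\beta^\circ$ be the shortest minimizer of $\Phi$ over the intersection of the valid slabs in $X_1$. Apply Lemma 3, with each invalid slab replaced by $\mathbb{R}^d$. It gives $\mathbb{E}\,V(\beta^\circ)\le d/(J+1)\le\theta a/(1600m)$. So with probability at least $3/4$,
$$V(\beta^\circ)\le\theta a/(400m).$$

Let $L$ be the intersection of those bounding hyperplanes of valid slabs in $X_1$ that pass through $\beta^\circ$. The points of $L$ near $\beta^\circ$ lie in all these slabs. By convexity, $\beta^\circ$ therefore minimizes $\Phi$ over $L$. The flat $L$ is cut out by $j_1=d-\dim L$ of the hyperplanes, so step (2b) considers it and computes a minimizer $\widehat\beta$ of $\Psi$ over it.

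Let $K_0$ be the intersection of $L$ with a closed cell, containing $\beta^\circ$, of the grid centered at $\widehat\beta$. Nothing so far depends on $X_2$. Let $\beta'$ be the shortest vector in the intersection of $K_0$ with those valid slabs of $X_2$ that contain $\beta^\circ$.

Apply Lemma 3 again, with the zero objective and with all other slabs replaced by $\mathbb{R}^d$. With probability at least $3/4$, the valid slabs that contain $\beta^\circ$ but exclude $\beta'$ have total probability at most $\theta a/(400m)$. In that event,
$$V(\beta')\le\theta a/(200m). \tag{10}$$

We claim that $\beta'$ is reported. By the same local argument as for $\beta^\circ$, it is the shortest vector of the flat obtained from $L$ by imposing the constraints that are tight at $\beta'$. At most $\dim L$ independent constraints define this flat. By Lemma 9, $\|\beta'-\widehat\beta\|_M\le(c_0+1)u\sqrt m$. Also $\gamma^2>\theta au^2/(16d)$. So the labels of the grid hyperplanes involved have absolute values summing to at most
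$$\frac1\gamma\sum_j|z_j(\beta'-\widehat\beta)|\le4(c_0+1)\,d\sqrt{\frac{m}{\theta a}}\le J .$$
This proves the claim.

Finally, we bound the cost of $\beta'$. Put $v'=\beta'-\beta^\circ$, so that $\|v'\|_M^2\le\theta au^2$. The derivative of $\Phi$ at $\beta^\circ$ vanishes along $L$, and the function $(|r|-t)_+^2$ has a 2-Lipschitz derivative. With (7), this gives
$$Q_G(\beta')\le\Phi(\beta')\le\Phi(\beta^\circ)+\|v'\|_G^2+\lambda\|v'\|_M^2\le\Phi(\beta^\circ)+33\,\theta au^2 .$$
We also have $Q_{Y^\circ}(\beta')\ge T^\circ/2-\|v'\|_F^2\ge T^\circ/2-32\,\theta au^2$.

By (10) and $|B|\le100m$, Lemma 2 applies with $b\le\theta a$. It gives a set $A'\subseteq A$ with $|A\setminus A'|\le2\theta a$ and $Q_{A'}(\beta')\le Q_A(\beta^*)+4\theta au^2$. Adding these bounds, and using Lemma 8 and $69\theta<1/40$,
$$Q_{G\setminus Y^\circ}(\beta')+Q_{A'}(\beta')\le\Phi(\beta^\circ)-\frac{T^\circ}2+Q_A(\beta^*)+69\,\theta au^2\le\Delta^* .$$
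The only inliers omitted are those of $Y^\circ$, $Y^*\cap B$ and $A\setminus A'$. There are at most $3a\le s$ of them, so $\beta'$ is $s$-optimal.

In both cases a clean round succeeds with probability at least $0.7\cdot(3/4)^2>1/4$. This completes the proof of Lemma 4, and hence of Theorem 1. □

## 6 The Exponent

The *affine degeneracy problem* asks whether some $d+1$ of $N$ given points in $\mathbb{Z}^d$ lie on a common hyperplane. It is conjectured that, for every fixed $d$ and every $c>0$, it cannot be solved in $O(N^{d-c})$ time (see [19]). We use the conjecture for randomized algorithms and coordinates of $O(\log N)$ bits. Reductions from this problem to LTS appear in [17], and the following is a simple variant.

**Theorem 3** *Under the affine degeneracy conjecture, there are no constants $\alpha<1$ and $c$ and no function $f$ such that an $s$-optimal fit can always be found, with probability at least $2/3$, in time $f(d)\,(1+k/s)^{\alpha d}\langle P\rangle^{c}$.*

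**Proof**: Take two copies of each of the $N$ points, and use regression with an intercept. Set $h=2d+2$ and $s=1$. If $d+1$ of the original points lie on a nonvertical hyperplane, then $\Delta(P,h)=0$. An $s$-optimal fit then passes through at least $2d+1$ copies, and hence through at least $d+1$ original points, which we can check.

Every hyperplane is nonvertical for some choice of the dependent coordinate, so we try all $d$ choices. This decides affine degeneracy in $N^{\alpha d+c+o(1)}$ time, contradicting the conjecture when $d>c/(1-\alpha)$. □

## 7 Concluding Remarks

We have shown that, once a few more outliers are allowed, LTS on an arbitrary point set can be solved within the classical time bound for exact fitting, up to a constant multiplying $k/s$. No assumption on the condition of the inliers is needed, and nothing is lost in the cost.

The result has three limitations. First, the constant $C$ given by our proof is far too large for practical use. Only Theorem 2 has small constants, and we have not implemented either algorithm. Second, both algorithms are Monte Carlo. Unlike the branch-and-bound method of [18], they produce no lower bound that certifies the answer. Third, Theorem 3 concerns large values of $k/s$. We do not know whether the bound $e^{O(dk/s)}$ is optimal when $s\gg k$, although any improvement would apply to noise-free linear systems as well.

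## References

[1] B. Aronov and S. Har-Peled. On approximating the depth and related problems. *SIAM J. Comput.*, 38:899–921, 2008.

[2] S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. System Sci.*, 54:317–331, 1997.

[3] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41:1704–1721, 2012.

[4] P. Berman and M. Karpinski. Approximating minimum unsatisfiability of linear equations. In *Proc. 13th ACM-SIAM Sympos. on Discrete Algorithms*, 2002.

[5] T. Bernholt. Robust estimators are hard to compute. Technical Report 52/2005, SFB 475, Universität Dortmund.

[6] M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. In *Proc. 49th ACM Sympos. on Theory of Computing*, 2017.

[7] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42:488–499, 1995.

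[8] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *Proc. Innovations in Theoretical Computer Science*, 2015.

[9] M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. In *Proc. APPROX/RANDOM*, 2016.

[10] I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. *SIAM J. Comput.*, 48:742–864, 2019.

[11] B. Gärtner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 25:569–590, 2001.

[12] C. W. In, Y. Li, D. P. Woodruff, and X. Wu. Robust sparsification via sensitivity. In *Proc. Intl. Conf. on Machine Learning*, 2025.

[13] A. Klivans, P. K. Kothari, and R. Meka. Efficient algorithms for outlier-robust regression. In *Proc. Conf. on Learning Theory*, 2018.

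[14] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 20:223–228, 1980.

[15] R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *J. Mach. Learn. Res.*, 4:839–860, 2003.

[16] X. Meng, A. Gómez, and R. Mazumder. Computation of least trimmed squares: A branch-and-bound framework with hyperplane arrangement enhancements. arXiv:2604.11584, 2026.

[17] D. M. Mount, N. S. Netanyahu, C. D. Piatko, R. Silverman, and A. Y. Wu. On the least trimmed squares estimator. *Algorithmica*, 69:148–183, 2014.

[18] D. M. Mount, N. S. Netanyahu, C. D. Piatko, R. Silverman, and A. Y. Wu. A practical approximation algorithm for the LTS estimator. Draft of July 12, 2013.

[19] A. Munteanu, S. Omlor, and J. M. Phillips. Hardness of high-dimensional linear classification. arXiv:2603.19061, 2026.

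[20] A. Pensia, V. Jog, and P.-L. Loh. Robust regression with covariate filtering: Heavy tails and adversarial contamination. arXiv:2009.12976, 2020.

[21] E. Prange. The use of information sets in decoding cyclic codes. *IRE Trans. Inform. Theory*, 8:5–9, 1962.

[22] P. J. Rousseeuw. Least median of squares regression. *J. Amer. Statist. Assoc.*, 79:871–880, 1984.

[23] P. J. Rousseeuw and K. Van Driessen. Computing LTS regression for large data sets. *Data Min. Knowl. Discov.*, 12:29–45, 2006.
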